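# An Elementary Analysis of Trimmed Causal Effect Estimators with Continuous Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branson, Kennedy, Balakrishnan and Wasserman (2023) derive efficient influence functions for a smoothed trimmed effect of a continuous treatment. They also expand the resulting estimator when the trimming threshold is an estimated quantile. Their proof of this expansion rests on Donsker theory and on a general lemma for estimating equations. We give a short proof that uses neither. The threshold error enters the numerator and denominator through two chord slopes, so one subtraction removes it exactly, and its rate of convergence is never needed. The remaining empirical process term is bounded by the Cauchy–Schwarz inequality. For smooth trimming weights, the Donsker assumption can therefore be deleted. Both influence functions, together with their remainders, follow from a single identity.

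## 1 Introduction

Effects of a continuous treatment are hard to estimate when some subjects are very unlikely to receive the dose of interest. Trimming restricts attention to subjects whose propensity score exceeds a threshold. Branson et al. (2023), henceforth BKBW, smooth both the dose and the trimming indicator, and prove two theorems about the resulting estimand. Their Theorem 1 gives the efficient influence functions (EIFs) of its numerator and denominator. Their Theorem 2, the main result, expands the one-step estimator when the threshold is estimated too.

The original proofs have several layers. Candidate EIFs are found by treating the data as discrete, and are confirmed by two remainder lemmas. The expansion then uses an equicontinuity lemma for Donsker classes (van der Vaart, 1998, Lemma 19.24). It also uses an estimating-equation lemma (Kennedy et al., 2023, Lemma 3) to linearize the estimated threshold, which is substituted into a Taylor expansion of the numerator.

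We prove both theorems from calculus and Markov's inequality. Three observations replace these layers. First, the threshold error can be eliminated between two linear equations, so it need not be analyzed. Second, the threshold is a scalar, so equicontinuity follows from a variance calculation. Third, the denominator is the numerator for a constant outcome, so one identity verifies both EIFs.

Section 2 sets up the estimands and makes the smoothness conditions explicit. Section 3 states the results and compares their hypotheses with those of BKBW. Section 4 concludes. Complete proofs are in the Supplementary Material.

### 1.1 Related Work

The closest work is BKBW, to whom the estimators, both theorems and the remainder formula are due. Smoothed trimming was studied for binary treatments by Yang and Ding (2018). Later work treats general smooth weights for binary treatments (Wang et al., 2025) and smoothed trimming in mediation analysis (He and Zhang, 2026). We know of no other proof of the expansion considered here.

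Our tools have precedents. The conditional variance bound for sample splitting appears in Chernozhukov et al. (2018) and Kennedy et al. (2020, Lemma 2). Kennedy et al. (2023, Lemma 2) deduce pathwise differentiability from a second-order remainder. Our use of Cauchy–Schwarz is the one-dimensional Sobolev inequality. Verdinelli and Wasserman (2026) also use the fact that a smooth weight vanishing at zero stays bounded after division by the propensity score.

Finally, mean-value expansions are classical for two-step estimators (Newey and McFadden, 1994, Section 6). Subtracting a multiple of a quantile constraint is familiar from conditional value at risk (Rockafellar and Uryasev, 2000; Kallus, 2023). Here the multiple is a random ratio of chord slopes, which makes the cancellation exact.

## 2 Setup and Trimmed Estimands

### 2.1 Notation

We observe $n$ independent copies of $Z=(X,A,Y)\sim\mathbb P$, with empirical measure $\mathbb P_n$. The operator $\mathbb P$ integrates over $Z$ with all estimates held fixed, and $\|f\|^2=\mathbb Pf^2$. Let $\pi_0$ be the conditional density of $A$ given $X$, let $\mu_0=\mathbb E(Y\mid X,A)$, and put $\eta_0=(\pi_0,\mu_0)$. The letter $C$ denotes finite constants.

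The dose $a$ and bandwidth $h$ are fixed and suppressed. For a kernel $K_h$, write
$$
k(a_0)=K_h(a_0-a),\qquad K=k(A),\qquad \langle f\rangle=\int k(a_0)f(X,a_0)\,da_0 .
$$
By the definition of a conditional density,
$$
\mathbb E\{Kf(X,A)\mid X\}=\langle\pi_0f\rangle. \tag{1}
$$
Nuisance functions enter the estimators both at the observed dose and under $\langle\cdot\rangle$. We therefore measure them by $\|f\|_k^2=\|f\|^2+\mathbb P\int|k(a_0)|f(X,a_0)^2\,da_0$. For bounded $k$, this norm is equivalent to $\|\cdot\|$ under the positivity assumption (A3) of BKBW, which we do not impose.

### 2.2 Smoothed Trimmed Effects

Let $S(p,t)$ be a smoothed version of $\mathbb I(p>t)$, for $p\ge0$ and $t>0$. Subscripts on $S$ denote partial derivatives. The estimand is
$$
\psi(t)=\frac{\psi^{\rm num}(t)}{\psi^{\rm den}(t)},\qquad
\psi^{\rm num}(t)=\mathbb P\langle\mu_0S(\pi_0,t)\rangle,\qquad
\psi^{\rm den}(t)=\mathbb P\langle S(\pi_0,t)\rangle .
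$$
For a pair $\eta=(\pi,\mu)$, with $S$ and $S_p$ evaluated at $(\pi,t)$, define
$$
\begin{aligned}
\varphi^{\rm num}(t,\eta)&=K\{(Y-\mu)S/\pi+\mu S_p\}+\langle\mu(S-\pi S_p)\rangle,\\
\varphi^{\rm den}(t,\eta)&=KS_p+\langle S-\pi S_p\rangle .
\end{aligned} \tag{2}
$$
These are the functions in Theorem 1 of BKBW. The second is the first with $Y$ and $\mu$ replaced by $1$. Throughout, $j\in\{{\rm num},{\rm den}\}$.

Two conventions are needed for the statements to make sense. First, $\|\varphi^j(t,\eta_0)\|<\infty$, as any EIF requires. Second, a propensity score may vanish where $k\neq0$ only if $S(0,t)=0$, and we set $1/0=0$.

BKBW work with a smooth kernel and a smoothed indicator, but do not list derivative or moment conditions. We use the following.

- **(R1) Smoothness.** The kernel is bounded and integrable. The function $S$ is twice continuously differentiable. For $t$ in any compact set, $S$, $S_t$, $(1+p)S_p$ and $(1+p)S_{pt}$ are bounded.
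- **(R2) Moments.** $\|Y\|<\infty$ and $\|\mu_0\|_k<\infty$.

Condition (R1) holds for the choices in BKBW, namely a Gaussian kernel and $S(p,t)=\Phi_\epsilon(p-t)$, where $\Phi_\epsilon$ is the $N(0,\epsilon^2)$ distribution function. If the true and estimated propensity scores have a common upper bound, every twice continuously differentiable $S$ qualifies after modification at large $p$.

## 3 Influence Functions and Expansions for Trimmed Effects

### 3.1 When the Threshold is Given

**Theorem 1.** *Fix $t$. Let $Q$ be a distribution with propensity score $\tilde\pi$ and outcome regression $\tilde\mu$, and let $\psi_Q^j(t)$ be the estimands under $Q$. For any $\eta=(\pi,\mu)$ for which the terms are integrable,*
$$
Q\varphi^{\rm num}(t,\eta)-\psi^{\rm num}_Q(t)
=Q\Big\langle(\tilde\pi-\pi)(\tilde\mu-\mu)\Big(\frac S\pi-S_p\Big)-\tilde\mu\big\{S(\tilde\pi,t)-S-(\tilde\pi-\pi)S_p\big\}\Big\rangle, \tag{3}
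$$
*where $S$ and $S_p$ without arguments are evaluated at $(\pi,t)$. The same identity holds for the denominator with $\mu=\tilde\mu=1$. Under (R1) and (R2), $\varphi^j(t,\eta_0)$ is the uncentered EIF of $\psi^j(t)$ in the nonparametric model.*

With $Q=\mathbb P$, identity (3) is the second-order von Mises remainder computed in Lemmas 1 and 2 of BKBW. With $\eta=\eta_0$ and $Q$ moving along a submodel, it gives the pathwise derivative.

### 3.2 When the Threshold is Estimated

Fix $\gamma\in(0,1)$, and let $t_0>0$ satisfy $\psi^{\rm den}(t_0)=1-\gamma$. Given an estimator $\hat\eta=(\hat\pi,\hat\mu)$, set
$$
\hat\psi^j(t)=\mathbb P_n\varphi^j(t,\hat\eta),\qquad
\hat t=\inf\{t:\hat\psi^{\rm den}(t)\le1-\gamma\},\qquad
\hat\psi(\hat t)=\frac{\hat\psi^{\rm num}(\hat t)}{1-\gamma}.
$$
As in the original proof, $\psi^j(t,\eta)$ means $\mathbb P\varphi^j(t,\eta)$. The remainders are $R_2^j=\psi^j(t_0,\hat\eta)-\psi^j(t_0,\eta_0)$. BKBW make four assumptions.

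1. The estimator $\hat\eta$ comes from an independent training sample of size $n$.
2. For each fixed $\eta$, the classes $\{\varphi^j(t,\eta):t>0\}$ are Donsker.
3. The estimators $\hat t$ and $\hat\eta$ are consistent, and $\|\varphi^j(t,\hat\eta)-\varphi^j(t,\eta_0)\|=o_P(1)$ for each $t$.
4. Each $t\mapsto\psi^j(t,\eta)$ is differentiable at $t_0$ uniformly in $\eta$, and $\partial_t\psi^j(t_0,\hat\eta)\xrightarrow{p}d^j:=\partial_t\psi^j(t_0,\eta_0)$. Both limits are finite, and $d^{\rm den}\ne0$.

Their proof and ours both rely on two intermediate facts.

- **(B1)** $\hat\psi^{\rm den}(\hat t)=1-\gamma$ with probability tending to one.
- **(B2)** $(\mathbb P_n-\mathbb P)\{\varphi^j(\hat t,\hat\eta)-\varphi^j(t_0,\hat\eta)\}=o_P(n^{-1/2})$ for both $j$.

BKBW treat (B1) as part of the definition of $\hat t$, and the role of Assumption 2 is to supply (B2). Smoothness supplies both directly.

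**Lemma 1.** *Conditions (R1) and (R2), with Assumptions 1 and 3, imply (B1) and (B2).*

**Theorem 2.** *Let Assumptions 1, 3 and 4 hold. Suppose that (R1) and (R2) hold or, more generally, that (B1) and (B2) hold. Put $\lambda=d^{\rm num}/d^{\rm den}$. Then, for some $\hat\lambda\xrightarrow{p}\lambda$,*
$$
\begin{aligned}
(1-\gamma)\{\hat\psi(\hat t)-\psi(t_0)\}
={}&(\mathbb P_n-\mathbb P)\{\varphi^{\rm num}(t_0,\eta_0)-\lambda\varphi^{\rm den}(t_0,\eta_0)\}\\
&+R_2^{\rm num}-\hat\lambda R_2^{\rm den}+o_P(n^{-1/2}).
\end{aligned} \tag{4}
$$

Since $\hat\lambda=O_P(1)$, this is the expansion of BKBW, with their term $O_P(R_2^{\rm num})+O_P(R_2^{\rm den})$ made explicit. No rate is assumed for the remainders. If both are $o_P(n^{-1/2})$, the central limit theorem gives the normal limit in their Corollary 1.

The two forms of the hypothesis serve different purposes. Under (R1) and (R2), the theorem holds with Assumption 2 deleted. Under (B1) and (B2), it allows any kernel and indicator, and so covers every case reached by the original argument.

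That argument needs slightly more than the wording of Assumption 2. Lemma 19.24 of van der Vaart (1998) concerns one fixed class and requires $L_2$ convergence within it, whereas the class here changes with $\hat\eta$. Lemma 1 closes this gap. Some regularity in addition to Assumptions 1–4 is unavoidable, as the example in Section 8 shows.

## 4 Discussion and Conclusion

The expansion for the trimmed effect requires neither a limit theory for the threshold nor Donsker theory. The proof also requires no lower bound on the true or estimated propensity score, which suits the setting in which trimming is used.

Some limitations remain. Like BKBW, we fix the smoothing parameters and assume that $\hat t$ is consistent. The proof of Lemma 1 also uses that $t$ is a scalar, so it would need modification for several estimated thresholds.

---

# Supplementary Material

- Section 5: Proof of Theorem 1.
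- Section 6: Proof of Lemma 1.
- Section 7: Proof of Theorem 2.
- Section 8: An example on the role of regularity, not used in the proofs.

## 5 Proof of Theorem 1

It suffices to treat the numerator, since the denominator is the case of a constant outcome.

**The identity.** Condition on $(X,A)$ in (2) and apply (1) under $Q$. This gives
$$
Q\varphi^{\rm num}(t,\eta)=Q\big\langle\tilde\pi(\tilde\mu-\mu)S/\pi+\mu S+\mu(\tilde\pi-\pi)S_p\big\rangle .
$$
Write $\tilde\pi=\pi+(\tilde\pi-\pi)$ in the first term and $\mu=\tilde\mu-(\tilde\mu-\mu)$ in the last. The integrand becomes
$$
(\tilde\pi-\pi)(\tilde\mu-\mu)(S/\pi-S_p)+\tilde\mu\{S+(\tilde\pi-\pi)S_p\}.
$$
Subtracting $\psi_Q^{\rm num}(t)=Q\langle\tilde\mu S(\tilde\pi,t)\rangle$ proves (3). In particular, $\mathbb P\varphi^j(t,\eta_0)=\psi^j(t)$.

**The pathwise derivative.** Take $\eta=\eta_0$ and $dQ=(1+\tau g)\,d\mathbb P$, where $\mathbb Pg=0$, $|g|\le1$ and $|\tau|\le1/2$. Bayes' rule gives
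$$
\tilde\pi=\pi_0\,\frac{1+\tau\mathbb E(g\mid X,A)}{1+\tau\mathbb E(g\mid X)},\qquad
\tilde\mu-\mu_0=\frac{\tau\,\mathbb E\{(Y-\mu_0)g\mid X,A\}}{1+\tau\mathbb E(g\mid X,A)} .
$$
Hence $|\tilde\pi-\pi_0|\le4|\tau|\pi_0$ and $|\tilde\mu-\mu_0|\le2|\tau|\sigma$, where $\sigma=\mathbb E(|Y-\mu_0|\mid X,A)$. After division by $\tau$, the integrand in (3) therefore tends to zero pointwise as $\tau\to0$. Its absolute value is at most $C\pi_0F$, where
$$
F=\sigma|S|/\pi_0+\sigma+|\mu_0| .
$$

This bound is integrable. Indeed, $\mathbb P\int|k|\pi_0F\,da_0=\mathbb P(|K|F)$, which is finite because $Y$ and $K(Y-\mu_0)S/\pi_0$ are integrable. The latter differs from $\varphi^{\rm num}(t,\eta_0)$ by terms that are integrable under (R1) and (R2).

Since $Q\le2\mathbb P$, dominated convergence shows that (3) is $o(\tau)$. Thus
$$
\psi_Q^{\rm num}(t)=Q\varphi^{\rm num}(t,\eta_0)+o(\tau)=\psi^{\rm num}(t)+\tau\,\mathbb P\{\varphi^{\rm num}(t,\eta_0)g\}+o(\tau).
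$$
The scores $g$ span a dense subspace of the mean-zero functions in $L_2(\mathbb P)$. So $\varphi^{\rm num}(t,\eta_0)-\psi^{\rm num}(t)$ is the unique mean-zero gradient, which is the EIF. ∎

## 6 Proof of Lemma 1

Let $\mathcal T$ denote the training sample. If a function $f$ is determined by $\mathcal T$, then Assumption 1 and the formula for the variance of a mean give
$$
\mathbb E\big[\{(\mathbb P_n-\mathbb P)f\}^2\mid\mathcal T\big]\le\|f\|^2/n. \tag{5}
$$
By the conditional Markov inequality, a nonnegative variable is $O_P(1/n)$, or $o_P(1/n)$, whenever its conditional mean is.

**Bounding the derivative.** Put $f_t=\varphi^{\rm num}(t,\hat\eta)$ and
$$
V=K(Y-\hat\mu)/\hat\pi,\qquad M=|Y|+|\hat\mu(X,A)|+\int|k(a_0)\hat\mu(X,a_0)|\,da_0 .
$$
Consistency and (R2) give $\|\hat\mu\|_k=O_P(1)$, so $\|M\|=O_P(1)$ by Cauchy–Schwarz. By (R1) and dominated convergence, $f_t$ is continuously differentiable in $t$ wherever $M<\infty$.

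For $t$ in a compact set, the mean value theorem bounds both $|S(p,t)-S(0,t)|$ and $|S_t(p,t)-S_t(0,t)|$ by $Cp$. Inserting these bounds and (R1) in (2) gives
$$
|f_t-S(0,t)V|+|\partial_tf_t-S_t(0,t)V|\le CM. \tag{6}
$$
If $S(0,\cdot)\equiv0$, then $V$ is absent from (6). Otherwise, choose $t_1$ with $S(0,t_1)\ne0$. Assumption 3 gives $\|f_{t_1}\|=O_P(1)$, so (6) gives $\|V\|=O_P(1)$. In either case, with $J=[t_0/2,2t_0]$,
$$
\sup_{t\in J}\|\partial_tf_t\|=O_P(1). \tag{7}
$$

**Proof of (B2).** With probability tending to one, $\hat t\in J$ and the supremum in (7) is finite. On that event, Fubini's theorem and Cauchy–Schwarz give
$$
\{(\mathbb P_n-\mathbb P)(f_{\hat t}-f_{t_0})\}^2
=\Big\{\int_{t_0}^{\hat t}(\mathbb P_n-\mathbb P)\partial_tf_t\,dt\Big\}^2
\le|\hat t-t_0|\int_J\{(\mathbb P_n-\mathbb P)\partial_tf_t\}^2\,dt .
$$
The last integral does not involve $\hat t$, and it is $O_P(1/n)$ by (5) and (7). The factor $|\hat t-t_0|$ is $o_P(1)$. This proves (B2) for the numerator. Replacing $Y$ and $\hat\mu$ by $1$, so that $V=0$, proves it for the denominator.

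**Proof of (B1).** The function $\hat\psi^{\rm den}$ is continuous. When $\hat t\in J$, it is at most $1-\gamma$ at $\hat t$ and exceeds $1-\gamma$ to the left of $\hat t$. Hence $\hat\psi^{\rm den}(\hat t)=1-\gamma$. ∎

## 7 Proof of Theorem 2

By Lemma 1, we may assume (B1) and (B2). Define the chord slopes
$$
\hat d^j=\frac{\psi^j(\hat t,\hat\eta)-\psi^j(t_0,\hat\eta)}{\hat t-t_0},
$$
with $\hat d^j=d^j$ if $\hat t=t_0$. Assumption 4 and the consistency of $\hat t$ give $\hat d^j\xrightarrow{p}d^j$. Hence $\hat\lambda:=\hat d^{\rm num}/\hat d^{\rm den}\xrightarrow{p}\lambda$.

Let $e^j=\hat\psi^j(t_0)-\psi^j(t_0)$ be the error at the true threshold. By (B2), $\hat\psi^j(\hat t)-\hat\psi^j(t_0)=\hat d^j(\hat t-t_0)+o_P(n^{-1/2})$. Adding $e^j$, and using (B1) for the denominator, we obtain
$$
\begin{aligned}
(1-\gamma)\{\hat\psi(\hat t)-\psi(t_0)\}&=e^{\rm num}+\hat d^{\rm num}(\hat t-t_0)+o_P(n^{-1/2}),\\
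0&=e^{\rm den}+\hat d^{\rm den}(\hat t-t_0)+o_P(n^{-1/2}).
\end{aligned}
$$
Subtract $\hat\lambda$ times the second line from the first. The threshold error cancels, leaving
$$
(1-\gamma)\{\hat\psi(\hat t)-\psi(t_0)\}=e^{\rm num}-\hat\lambda e^{\rm den}+o_P(n^{-1/2}). \tag{8}
$$
Since $\psi^j(t_0)=\mathbb P\varphi^j(t_0,\eta_0)$,
$$
e^j=(\mathbb P_n-\mathbb P)\varphi^j(t_0,\eta_0)+R_2^j+(\mathbb P_n-\mathbb P)\{\varphi^j(t_0,\hat\eta)-\varphi^j(t_0,\eta_0)\}.
$$
By (5) and Assumption 3, the last term is $o_P(n^{-1/2})$. The first term is $O_P(n^{-1/2})$, so replacing its coefficient $\hat\lambda$ by $\lambda$ in (8) costs $o_P(n^{-1/2})$. This gives (4). ∎

## 8 Why Some Regularity is Needed

Let $A\sim{\rm Unif}(0,1)$ and $Y\sim N(1,1)$ be independent, with $X$ constant. Let $k$ be a smooth density supported inside $(0,1)$, and take $\gamma=1/2$. Suppose the nuisance functions are known, so that $\hat\eta=\eta_0$ is the only value of $\eta$ under consideration. Set
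$$
S(p,t)=\Phi_\epsilon\left\{\frac{(p-1)^3-(t-1)^3}{(p-1)^2+(t-1)^2}\right\},\qquad S(1,1)=\frac12 .
$$
This function is continuous and smooth in each variable separately. For $p\ne t$, it tends to $\mathbb I(p>t)$ as $\epsilon\to0$. However, $S_p(1,t)=c\,\mathbb I(t=1)$ with $c=\Phi_\epsilon'(0)$, so
$$
\begin{aligned}
\varphi^{\rm den}(t,\eta_0)&=\Phi_\epsilon(1-t)+c\,\mathbb I(t=1)(K-1),\\
\varphi^{\rm num}(t,\eta_0)&=\varphi^{\rm den}(t,\eta_0)+\Phi_\epsilon(1-t)K(Y-1).
\end{aligned}
$$
Both functions have mean $\Phi_\epsilon(1-t)$, and we have $\hat t=t_0=1$, $\lambda=1$ and $R_2^j=0$. Both classes are bounded subsets of a finite-dimensional subspace of $L_2(\mathbb P)$, so they are Donsker. Thus Assumptions 1–4 hold.

Yet the left side of (4) equals $(\mathbb P_n-\mathbb P)\varphi^{\rm num}(1,\eta_0)$. It differs from the leading term on the right by $c(\mathbb P_n-\mathbb P)K$, which is not $o_P(n^{-1/2})$.
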